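# Side Information Makes Nonlinear Meta-Learning Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tensor model of meta-learning of Deng, Guo, Hsu and Mandal when the shared features are arbitrary bounded functions of an arbitrarily distributed input. We show that, with informative side information and diverse tasks, learning the whole representation reduces in polynomial time to learning one feature from correlational statistical queries. Two noisy samples per task suffice. Among statistical query algorithms the converse also holds. The reduction yields distribution-free algorithms for layers of halfspaces, and for deep networks with unknown monotone activations whose units all feed the response. Under a standard lattice assumption, no such result holds if either the side information or the diversity is removed. For ReLU networks of constant depth, we give a second algorithm that needs no diversity. After either algorithm, the sample complexity of a new task is governed by the dimension of its unobserved feature.

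## 1 Introduction

A meta-learner uses many small, related tasks to prepare for a new one. The usual theoretical explanation is a shared representation: once the common features are known, a new task is a low-dimensional regression. Efficient algorithms can find such features when they are linear. For general nonlinear features, the available guarantees assume that a nonconvex empirical risk can be minimized globally.

Deng, Guo, Hsu and Mandal [1] added observable task descriptors to this picture. They model the response by a low-rank tensor acting on the input, the descriptor, and an unobserved task feature. Their shared features are linear, and their estimators are analyzed for Gaussian inputs. They left open how to treat nonlinear representations with side information, and whether higher-order tensors are useful.

We address both problems through three questions. (1) Which nonlinear representations can be meta-learned in polynomial time? (2) Does side information change the answer? (3) How many samples does a new task then require?

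### 1.1 Contributions

**Reduction to One Feature.** Any correlational statistical query (CSQ) learner for a single feature can be converted into a meta-learner for $r$ such features, with polynomial overhead (Theorem 1). The features need not be separated or linearly independent, and they may outnumber the input coordinates. This characterizes the classes that statistical query algorithms can meta-learn efficiently in the model (Theorem 2). With higher-order tensors, a descriptor of $O(\log r)$ numbers can suffice.

**Estimation Without Diversity.** ReLU networks of constant depth can be meta-learned in polynomial time under every bounded input distribution, even if the unobserved task feature is low-dimensional or constant (Theorem 4).

**Meta-Test Phase.** From $N_2$ samples of a new task we obtain excess error $\tilde O(k/N_2)$, plus a term that vanishes with more training tasks (Theorem 3). Here $k$ is the dimension of the unobserved task feature.

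**Computational Separation.** There is a one-layer representation that is learnable in polynomial time from two samples per task, but becomes cryptographically hard when the descriptors are withheld (Theorem 5). This holds with perfectly diverse tasks and any polynomial number of samples per task.

### 1.2 Related Work

Linear representations are well studied [2, 3, 4]. The guarantees for general feature classes in [5, 6, 7] rely on empirical risk minimization. Efficient nonlinear methods treat a shared subspace of structured inputs [8, 9], or features in a known kernel space [10]. We know of no earlier general reduction from nonlinear meta-learning to learning one feature. Bairaktari et al. [11] prove a different separation, between multitask and attribute-efficient learning.

The closest work is [1], whose model we extend. Denevi et al. [12] give a convex method for linear representations conditioned on side information. Zhong et al. [13] learn a nonlinear user–item model with Gaussian inputs, constant width and no unobserved task feature. The idea that an auxiliary variable identifies individual components also appears in nonlinear ICA [14].

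For single networks, polynomial-time algorithms cover full-rank multi-output networks under Gaussian or symmetric inputs [15, 16], and positive networks under Gaussian inputs [17, 18]. Daniely [19] learns deep hierarchies whose intermediate labels are observed individually. Here each sample reveals only one noisy mixture of the features, with unknown coefficients.

We borrow several techniques. Algorithm 1 uses two random contractions, as in Jennrich's method [20]. Randomized rounding of query answers is used in [21], and multi-sample queries are reduced to ordinary ones in [22]. Algorithm 2 builds on multicalibration and its moment and low-degree variants [23, 24, 25]. Lemma 3 adapts the calibration argument of [26]. The hardness proof builds on reductions from continuous LWE [27] to periodic neurons [28, 29].

## 2 Preliminaries

**Response model.** The shared features are unknown functions $\phi_1,\dots,\phi_r:\mathcal X\to[-1,1]$. A task has an observed feature $Y\in\mathbb R^{d_2}$ and an unobserved feature $Z\in\mathbb R^{d_3}$. The unknown task factors of the tensor are $B=[b_1\cdots b_r]\in\mathbb R^{d_2\times r}$ and $A^3\in\mathbb R^{d_3\times r}$. With $\alpha=A^{3\top}Z$, the response is
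$$R=f_{Y,\alpha}(X)+\varepsilon,\qquad f_{y,\alpha}(x)=\sum_{s=1}^r\phi_s(x)\,(b_s^\top y)\,\alpha_s. \tag{1}$$
Linear $\phi_s$ give the CP model of [1].

**Training data.** Tasks are drawn i.i.d. From each we observe $Y$ and two samples $(X,R),(X',R')$. Let $C=\mathbb E[\alpha\alpha^\top]$. We assume that $r$ is known, and we collect all dimensions and condition numbers in one known bound $M\ge\max\{2,r,d_2\}$.

- **(A1)** Given the task, the pairs $(X,\varepsilon)$ are i.i.d., with $X\sim P$, $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[\varepsilon^2\mid X]\le v\le M$. The distribution $P$ is arbitrary and unknown.
- **(A2)** $Y$ and $Z$ are independent. Also $\|b_s\|\le1$, $\mathbb E\alpha_s^2\le1$, $\mathbb E\alpha_s^4\le M$ and $\mathbb E\|Y\|^8\le M$.
- **(B1)** $\operatorname{Var}(Y^\top SY)\ge\|S\|_F^2/M$ for every symmetric $S$.
- **(B2)** $B^\top B\succeq I/M$.
- **(Z)** $C\succeq I/M$.

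Assumptions (B1) and (B2) say that the side information is informative. They relax the Gaussian descriptors and orthonormal factor of [1]. For instance, any $Y$ satisfies (B1) with polynomial $M$ after an independent Gaussian perturbation of inverse-polynomial variance. Assumption (Z) is task diversity.

**Meta-test data.** A new task $(Y_0,\alpha_0)$ reveals $Y_0$ and $N_2$ samples obeying (A1). The excess error of a predictor $\hat f$ is $\|\hat f-f_{Y_0,\alpha_0}\|^2$.

**Learning one feature.** A *CSQ learner* [30] for $\phi$ may draw unlabeled inputs and ask adaptive queries $h:\mathcal X\to[-1,1]$. Each answer is within a tolerance $\tau$ of $\mathbb E[\phi(X)h(X)]$. The learner returns $g:\mathcal X\to[-1,1]$. It *achieves error $e$* if $\|g-\phi\|^2\le e$ with probability at least $2/3$ against every valid oracle. Its running time includes the cost of evaluating its queries and $g$.

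**Notations.** For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$. The entrywise product is $\circ$, and $\Pi_w$ is the projector onto $w^\perp$. We write $\sin(w,w')$ for the sine of the angle between two lines, which is a metric. Let $\mathcal S$ be the space of symmetric $d_2\times d_2$ matrices, and let $\mathcal G=\{G\in\mathcal S:G\succeq0,\ \operatorname{tr}G\le1\}$.

We count arithmetic operations. Eigenvalue problems and semidefinite programs are treated as solved exactly, since inverse-polynomial solver errors can be absorbed into the estimation errors.

## 3 Estimation

For $G\in\mathcal S$, define the kernel
$$K_G(x,x')=\phi(x)^\top\big(C\circ B^\top GB\big)\phi(x').$$
Then $\mathbb E[RR'\mid X,X',Y]=K_{YY^\top}(X,X')$. By regressing on $YY^\top$, we can therefore estimate averages of $K_G$ for all $G\in\mathcal G$ at once (Appendix A).

Some choices of $G$ isolate one feature. Let $o_s$ be the $s$-th column of $B(B^\top B)^{-1}$, so that $\|o_s\|^2\le M$. Then $G_s=o_so_s^\top/\|o_s\|^2$ lies in $\mathcal G$ and satisfies
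$$B^\top G_sB=\gamma_s\mathbf e_s\mathbf e_s^\top,\qquad 1/M\le\gamma_s\le1. \tag{2}$$
The matrices $G_s$ are unknown, and our algorithms do not try to recover them.

### 3.1 Reduction Based Estimation

Fix test functions $h=(h_1,\dots,h_m)$ and put $a_s=\mathbb E[\phi_s(X)h(X)]\in\mathbb R^m$. These are the answers that a learner for $\phi_s$ would need. What we can estimate is
$$Q(G)=\mathbb E\big[K_G(X,X')\,h(X)h(X')^\top\big]=\sum_{s,j}C_{sj}\,(b_s^\top Gb_j)\,a_sa_j^\top.$$
Since $I/M\preceq C\preceq MI$, the Schur product theorem gives, for every $G\in\mathcal G$,
$$\frac1M\sum_s\beta_s\,a_sa_s^\top\ \preceq\ Q(G)\ \preceq\ M\sum_s\beta_s\,a_sa_s^\top,\qquad\beta_s=b_s^\top Gb_s\in[0,1]. \tag{3}$$
So $Q(G)$ can be nearly rank one only along some $a_s$. By (2), every $a_s$ arises in this way. Algorithm 1 finds these rank-one matrices by a one-dimensional search. Its parameters $\theta,\kappa,\eta,J$ are set in Appendix B.

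> **Algorithm 1: Recovering Correlation Directions**
>
> **Input:** test functions with $\|h(x)\|_2\le1$, and an accuracy $t\in(0,1)$.
>
> 1. Compute a linear map $\hat Q$, with symmetric values, that is within $\eta$ of $Q$ in nuclear norm on $\mathcal G$.
> 2. Draw independent $\xi,\xi'\sim N(0,I_m)$. For each $\vartheta\in\sqrt\eta\,\mathbb Z\cap[0,2\pi]$, set $u=\xi\cos\vartheta+\xi'\sin\vartheta$. Search for $G\in\mathcal G$ with $\operatorname{tr}\hat Q(G)\ge\theta$ and $u^\top\hat Q(G)u\le2J^2\eta$.
> 3. Whenever such a $G$ is found, let $w$ be a top unit eigenvector of $\hat Q(G)$. Keep $w$ if $\operatorname{tr}(\Pi_w\hat Q(G))\le\kappa$.
>
> **Output:** a maximal set of kept vectors with pairwise sines above $t/2$.

**Lemma 1.** *Suppose all the assumptions of Section 2 hold, and let $h_1,\dots,h_m:\mathcal X\to[-1,1]$ and $\tau,\delta\in(0,1)$. With $\operatorname{poly}(M,m,1/\tau,1/\delta)$ tasks, operations and evaluations of $h$, one can compute at most $5r/\tau$ points of $\mathbb R^m$ with the following property. With probability at least $1-\delta$, every $a_s$ is within $\tau$ of one of them in $\ell_\infty$.*

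The length of this list does not depend on $m$. This is what allows adaptive queries, and it leads to our main result.

**Theorem 1.** *Suppose all the assumptions of Section 2 hold, and let $\epsilon,\delta\in(0,1)$. Let $\mathcal A$ be a CSQ learner with running time $q$ and tolerance $\tau$ that achieves error $e_s$ on $\phi_s$ for each $s$. Using $\operatorname{poly}(M,q,1/\tau,1/\epsilon,1/\delta)$ time and tasks, with two samples per task, one can compute a list of at most $40r/\epsilon$ functions. With probability at least $1-\delta$, for every $s$ the list contains a $g_s$ with*
$$\|g_s-\phi_s\|^2\le e_s+\epsilon.$$

A list is the natural output, because signs and scales can be moved between $\phi_s$ and $\alpha_s$. The proof, in Appendix C, runs many copies of $\mathcal A$ in parallel. Each round applies Lemma 1 to every query asked so far. Each returned point determines one consistent history of answers, and all other histories are abandoned. Thus the number of copies stays bounded, and the true history of each feature survives.

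### 3.2 Consequences

An *SQ meta-learner* for a class $\mathcal H$ sees only unlabeled inputs and inverse-polynomial approximations to $\mathbb E\,\Phi(Y,X,R,X',R')$, for efficiently computable $[-1,1]$-valued $\Phi$ of its choice. On every instance of Section 2 with features in $\mathcal H$, it must return, with probability at least $9/10$, a list containing an $\epsilon$-approximation to each feature.

**Theorem 2.** *For any family of input distributions, $\mathcal H$ has a polynomial-time SQ meta-learner if and only if it has a polynomial-time CSQ learner with inverse-polynomial tolerance.*

We say that the features form a *depth-$L$ network* if $\mathcal X\subseteq[-1,1]^{d_1}$ and they split into $L$ layers with $\phi_s=\sigma_s(\ell_s)$. Here $\ell_s$ is an affine function of $x$ and of the earlier layers, whose coefficients have $\ell_1$ norm at most $M$. Every unit of the network therefore appears in (1).

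Let $W_{li}$ be the weight matrix from layer $i$ to layer $l$. Set $\Gamma_l=1+\sum_{1\le i<l}\|W_{li}\|_{\rm op}\Gamma_i$ and $\Gamma=\max_l\Gamma_l$. If only consecutive layers are connected and the spectral norms are at most one, then $\Gamma\le L$.

**Corollary 1.** *Suppose all the assumptions of Section 2 hold. In each of the following cases, one can compute a list that, with probability at least $1-\delta$, approximates every feature within $\epsilon$.*

*(a) The features are arbitrary $\pm1$-valued halfspaces on $\{0,1\}^{d_1}$. The cost is $\operatorname{poly}(M,d_1,1/\epsilon,1/\delta)$.*

*(b) The features form a network of any depth, with unknown nondecreasing 1-Lipschitz activations. The cost is $\operatorname{poly}(M,d_1,\Gamma,1/\epsilon,1/\delta)$.*

**Higher-order tensors.** Assumption (B2) forces $d_2\ge r$. A tensor of order $p+2$ permits much shorter descriptors. Give each task independent descriptors $Y^{(1)},\dots,Y^{(p)}\sim N(0,I_n)$ with $n\ge2$, and replace $b_s^\top Y$ by $\prod_j b_s^{(j)\top}Y^{(j)}$. This is (1) with $Y=\bigotimes_jY^{(j)}$, $b_s=\bigotimes_jb_s^{(j)}$ and $d_2=n^p$.

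**Corollary 2.** *In this model, Theorems 1, 3 and 4 and Corollary 1 remain true if (B1) and (B2) are replaced by orthonormality of $b_1,\dots,b_r$.*

For $n=2$, this accommodates $r=2^p$ features at cost polynomial in $r$, with $2\log_2r$ numbers of side information per task.

### 3.3 Meta-Test

Call $\psi:\mathcal X\to[-1,1]^m$ an *$(\epsilon,\Lambda)$-dictionary* if for each $s$ there is a $u_s$ with $\|u_s\|\le\Lambda$ and $\|\phi_s-u_s^\top\psi\|\le\epsilon$. The lists above are dictionaries with $\Lambda=1$. On a new task, we compress the dictionary to $k$ functions that depend on $Y_0$, and run truncated least squares.

**Theorem 3.** *Suppose (A1), (A2) and (B1) hold and $\operatorname{rank}C\le k$. Given an $(\epsilon,\Lambda)$-dictionary of size $m$, a further $\operatorname{poly}(M,m,\Lambda,1/\epsilon,1/\delta)$ tasks and operations yield a polynomial-time meta-test procedure. With probability at least $1-\delta$ over meta-training, it satisfies*
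$$\mathbb E\|\hat f-f_{Y_0,\alpha_0}\|^2\le c\,(v+F^2)\,\frac{k\log(eN_2)}{N_2}+40\rho_0\,r^2\epsilon^2\|Y_0\|^2$$
*for every new task with $\alpha_0\alpha_0^\top\preceq\rho_0C$. Here $F$ is a known bound on $\sup|f_{Y_0,\alpha_0}|$, and $c$ is an absolute constant.*

For a task drawn from the training distribution, the least valid $\rho_0$ has mean $\operatorname{rank}C$. The leading term depends on neither the input dimension nor the size of the dictionary.

## 4 Calibration Based Estimation

Under (Z) we have $k=r$. Side information saves the most samples when $k\ll r$. With linearly independent features, the task functions still span $r$ dimensions, while those sharing a descriptor span at most $k$. In this regime the lower bound in (3) fails. For ReLU networks we can proceed without it.

Let $\bar\phi=\mathbb E\phi(X)$ and
$$S^*(x)=\mathbb E_\alpha\left[\begin{pmatrix}B(\alpha\circ\phi(x))\\B(\alpha\circ\bar\phi)\end{pmatrix}\begin{pmatrix}B(\alpha\circ\phi(x))\\B(\alpha\circ\bar\phi)\end{pmatrix}^{\!\top}\right].$$
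This matrix lies in $\mathcal K=\{S\succeq0:\operatorname{tr}S\le2M^2\}$. Let $\mathcal B$ be an orthonormal basis of the symmetric $2\times2$ block matrices whose blocks all lie in $\mathcal S$.

> **Algorithm 2: Calibrating a Moment Matrix**
>
> **Input:** a step size $\tau$. Start from the function $S\equiv0$.
>
> 1. For each $H\in\pm\mathcal B$ and each monomial $w$ of degree at most 3 in the entries of $x$ and $S(x)/(2M^2)$, estimate $\mathbb E[w\,\langle H,S^*-S\rangle]$ within $\tau$.
> 2. If some estimate exceeds $2\tau$, replace $S(x)$ by the projection of $S(x)+\tau w(x)H$ onto $\mathcal K$, and return to step 1.
>
> **Output:** the entries of the off-diagonal block $S_{12}(x)/(2M^2)$.

**Theorem 4.** *Suppose (A1), (A2), (B1) and (B2) hold, and $C_{ss}\ge1/M$ for all $s$. Suppose the conditional variance of the noise depends only on $X$, and its conditional fourth moment is at most $M$. If the features form a depth-$L$ ReLU network, then for a suitable $\tau$, Algorithm 2 returns an $(\epsilon,\Lambda)$-dictionary with probability at least $1-\delta$. The time, the number of tasks and $\Lambda$ are all at most $\operatorname{poly}(d_1,1/\delta)\,(M/\epsilon)^{O(4^L)}$.*

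Here is the idea for one layer. Through $G_s$, the matrix $S$ contains forecasts $g$ of $\phi_s$ and $p$ of $\phi_s^2$. Positive semidefiniteness gives roughly $g^2\le p$. Calibration transfers the identity $\phi_s^2=\phi_s\ell_s$ to $p\approx g\ell_s$. Hence $g$ lies approximately between $0$ and $\ell_s$, and so below $\phi_s$. Since $g$ and $\phi_s$ have nearly the same mean, they nearly coincide. Appendix F gives the proof.

## 5 Computational Hardness

The continuous LWE problem $\mathrm{CLWE}_{\beta,\gamma}$ concerns samples $(x,z)$ with $x\sim N(0,I_d)$. In the planted case, $z=\gamma a^\top x+e\bmod1$, where $a$ is a hidden uniformly random unit vector and $e\sim N(0,\beta^2)$. In the null case, $z$ is uniform and independent of $x$.

We assume that, for $\gamma=2\sqrt d$ and every inverse-polynomial $\beta$, no polynomial-time algorithm distinguishes these cases with constant advantage. By [27, Corollary 3.2], a distinguisher would give a polynomial-time quantum algorithm for GapSVP with polynomial approximation factor.

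**Theorem 5.** *There is a family of one-layer networks with $d_1=d$, $r=d_2=d+1$, known nondecreasing 1-Lipschitz activations, orthogonal $B$, $Y\sim N(0,I)$ and $N(0,1)$ noise, with the following property. Consider the goal of achieving excess error $d^{-4}$ on a random new task with probability at least $2/3$.*

*(i) If $\alpha$ is uniform on $\{\pm1\}^r$ and $Y$ is observed, the goal is achievable in polynomial time from two samples per training task.*

*(ii) If $\alpha$ is uniform on $\{\pm1\}^r$ and $Y$ is withheld, no polynomial-time algorithm achieves it under the CLWE assumption.*

*(iii) If $\alpha=(1,\dots,1)$ and $Y$ is observed, no polynomial-time algorithm achieves it under the CLWE assumption.*

*Parts (ii) and (iii) allow any polynomial number of samples per task.*

In (ii) the coefficients of the features are exactly $N(0,I_r)$. Thus task diversity alone cannot support a reduction like Theorem 1. The construction pairs two monotone neurons whose sum is linear and whose difference is periodic. The remaining neurons conceal the direction of the linear part.

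## 6 Conclusion and Open Questions

In the tensor model, side information and diversity together reduce nonlinear representation learning to learning one feature. Neither suffices alone, although ReLU networks can dispense with diversity.

Our polynomial bounds have large exponents, and the optimal number of tasks is open. We also assume that $Y$ and $Z$ are independent, and it would be useful to know how much dependence can be tolerated. Finally, we do not know whether Theorem 4 can be made polynomial in the depth, or whether Corollary 2 holds for all well-conditioned factors.

## References

[1] S. Deng, Y. Guo, D. Hsu, D. Mandal. Learning tensor representations for meta-learning. arXiv:2201.07348.

[2] N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. ICML 2021.

[3] K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Sample efficient linear meta-learning by alternating minimization. arXiv:2105.08306.

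[4] T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

[5] A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. JMLR 2016.

[6] N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: the importance of task diversity. NeurIPS 2020.

[7] S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR 2021.

[8] H. Gulluk, Y. Sun, S. Oymak, M. Fazel. Sample efficient subspace-based representations for nonlinear meta-learning. arXiv:2102.07206.

[9] L. Collins et al. Provable multi-task representation learning by two-layer ReLU neural networks. arXiv:2307.06887.

[10] D. Meunier, Z. Li, A. Gretton, S. Kpotufe. Nonlinear meta-learning can guarantee faster rates. arXiv:2307.10870.

[11] K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, L. Zakynthinou. Multitask learning via shared features: algorithms and hardness. arXiv:2209.03112.

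[12] G. Denevi, M. Pontil, C. Ciliberto. Conditional meta-learning of linear representations. arXiv:2103.16277.

[13] K. Zhong, Z. Song, P. Jain, I. Dhillon. Nonlinear inductive matrix completion based on one-layer neural networks. arXiv:1805.10477.

[14] A. Hyvärinen, H. Sasaki, R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS 2019.

[15] A. Bakshi, R. Jayaram, D. Woodruff. Learning two layer rectified neural networks in polynomial time. COLT 2019.

[16] R. Ge, R. Kuditipudi, Z. Li, X. Wang. Learning two-layer neural networks with symmetric inputs. ICLR 2019.

[17] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

[18] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[19] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455.

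[20] S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. SIAM J. Matrix Anal. Appl. 1993.

[21] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.

[22] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. JACM 2003.

[23] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.

[24] C. Jung, C. Lee, M. Pai, A. Roth, R. Vohra. Moment multicalibration for uncertainty estimation. COLT 2021.

[25] P. Gopalan, M. Kim, M. Singhal, S. Zhao. Low-degree multicalibration. COLT 2022.

[26] A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos. Agnostically learning single-index models using omnipredictors. NeurIPS 2023.

[27] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.

[28] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS 2021.

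[29] S. Li, I. Zadik, M. Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477.

[30] N. Bshouty, V. Feldman. On using extended statistical queries to avoid membership queries. JMLR 2002.

[31] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica 1998.

[32] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.

## Appendix A: Estimating the Kernel

**Lemma 2.** *Suppose (A1), (A2) and (B1) hold, and let $h,h':\mathcal X\to[-1,1]$. From $\operatorname{poly}(M,1/\eta,1/\delta)$ tasks, with probability at least $1-\delta$, the linear functional $G\mapsto\mathbb E[K_G(X,X')h(X)h'(X')]$ can be estimated within $\eta$ uniformly on $\mathcal G$. Under the noise assumptions of Theorem 4, so can $G\mapsto\mathbb E[K_G(X,X)h(X)]$.*

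*Proof.* Write the functional as $\langle S,G\rangle$ with $S\in\mathcal S$, and put $V=YY^\top$. Take $U=RR'h(X)h'(X')$ in the first case and $U=R^2h(X)$ in the second. Then $\mathbb E[U\mid Y]=\langle S,V\rangle+\text{const}$. Hence $\operatorname{Cov}(U,V)=\mathcal MS$, where $\mathcal M$ is the covariance operator of $V$ on $\mathcal S$. By (B1), $\mathcal M\succeq I/M$.

Since $|f_{Y,\alpha}|\le\|Y\|\,\|\alpha\|_1$, the moment assumptions bound $\mathbb E[U^2(1+\|V\|_F^2)]$ and $\mathbb E\|V\|_F^4$ by $\operatorname{poly}(M)$. In particular $\|S\|_F\le\operatorname{poly}(M)$. By Chebyshev's inequality, polynomially many tasks estimate $\mathcal M$ and $\operatorname{Cov}(U,V)$ within any inverse-polynomial $\eta'\le1/(2M)$. The plug-in solution then satisfies $\|\hat S-S\|_F\le2M\eta'(1+\|S\|_F)$. Finally, $\|G\|_F\le1$ on $\mathcal G$. ∎

Every application of Lemma 2 uses fresh tasks, so test functions may depend on earlier data.

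## Appendix B: Proof of Lemma 1

First assume $\|h(x)\|_2\le1$, so that $\|a_s\|\le1$. Run Algorithm 1 with
$$\theta=\frac{t^2}{2M^2},\qquad\kappa=\frac{\theta t^2}{64M^2},\qquad\rho=\frac{\delta}{3M^2},\qquad J^2=\frac{6m}{\delta},\qquad\eta=\frac{\kappa\rho^2}{9M^2J^2}.$$
Applying Lemma 2 entrywise, step 1 succeeds with probability at least $1-\delta/3$. We show that the output has at most $r$ vectors, and that every $a_s$ with $\|a_s\|\ge t$ has sine at most $t$ with one of them.

**Size of the output.** Take any $G$ found in step 2, and put $p_j=\beta_j\|a_j\|^2$. By (3), $\sum_jp_j\ge(\theta-\eta)/M\ge\theta/(2M)$. If a unit vector $w'$ has $\operatorname{tr}(\Pi_{w'}\hat Q(G))\le\kappa$, then (3) also gives $\sum_jp_j\sin^2(w',a_j)\le M(\kappa+\eta)\le2M\kappa$. Therefore
$$\frac{\sum_jp_j\sin^2(w',a_j)}{\sum_jp_j}\le\frac{4M^2\kappa}{\theta}=\frac{t^2}{16}. \tag{4}$$
So every kept vector has sine at most $t/4$ with some nonzero $a_j$. Two output vectors cannot share the same $j$, so there are at most $r$ of them.

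**Coverage.** For each $a_s\ne0$, choose an angle $\vartheta_s$ such that $u_s=\xi\cos\vartheta_s+\xi'\sin\vartheta_s$ is orthogonal to $a_s$. This angle depends only on $\xi^\top a_s$ and $\xi'^\top a_s$. Hence $u_s$ is a standard Gaussian vector in $a_s^\perp$. With probability at least $1-r^2\rho\ge1-\delta/3$,
$$|u_s^\top a_j|\ge\rho\,\|\Pi_{a_s}a_j\|\quad\text{for all such }s\text{ and all }j. \tag{5}$$
By Markov's inequality, $\|\xi\|^2+\|\xi'\|^2\le J^2$ with probability at least $1-\delta/3$. Assume both events hold.

Fix $s$ with $\|a_s\|\ge t$. Some grid vector $u$ has $\|u-u_s\|\le J\sqrt\eta$ and $\|u\|\le J$. By (2), $Q(G_s)=\gamma_sC_{ss}a_sa_s^\top$, where $M^{-2}\le\gamma_sC_{ss}\le1$. Thus
$$\operatorname{tr}\hat Q(G_s)\ge t^2/M^2-\eta\ge\theta,\qquad u^\top\hat Q(G_s)u\le2J^2\eta.$$
So step 2 finds some $G$ for this $u$.

For that $G$, (3) gives $\sum_j\beta_j(u^\top a_j)^2\le3MJ^2\eta$. It follows that
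$$\sum_j\beta_j(u_s^\top a_j)^2\le6MJ^2\eta+2rJ^2\eta\le8MJ^2\eta.$$
By (5) and the upper bound in (3),
$$\operatorname{tr}(\Pi_{a_s}\hat Q(G))\le8M^2J^2\eta/\rho^2+\eta\le\kappa.$$
The top eigenvector $w$ minimizes $\operatorname{tr}(\Pi_w\hat Q(G))$, so it is kept. Now (4) holds for both $w$ and $a_s/\|a_s\|$. The triangle inequality and Minkowski's inequality give $\sin(w,a_s)\le t/2$. By maximality, some output vector has sine at most $t$ with $a_s$.

**From lines to points.** For general $h$, apply the above to $h/\sqrt m$ with $t=\tau/(2\sqrt m)$. Each $a_s\in[-1,1]^m$ is then within $\tau/2$ of the origin or of an output line. Rescale each output vector so that $\|w\|_\infty=1$. Return the origin and all points $j\tau w$ with $j\in\mathbb Z$ and $|j\tau|\le2$. There are at most $4r/\tau+1\le5r/\tau$ such points, and they cover every $a_s$ within $\tau$. On the failure event, truncate the list to this length. ∎

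## Appendix C: Proof of Theorem 1

We clock $\mathcal A$ and clip its functions, so that its time and range bounds hold for arbitrary answers. We also pad it to ask exactly $q$ queries.

**One simulation.** Draw and fix the coins and the unlabeled sample of $\mathcal A$. A sequence $\pi$ of fewer than $q$ answers then determines the next query $h_\pi$. Draw independent uniform shifts $\omega_1,\dots,\omega_q\in[0,\tau)$. Let $\mathrm{rd}_j$ round down to the grid $\omega_j+\tau\mathbb Z$, and put $\tau_0=\tau/(24q)$.

We build sets $\mathcal T_j$ of answer sequences of length $j$, starting from $\mathcal T_0=\{\emptyset\}$. In round $j$, apply Lemma 1 to all $h_\pi$ with $\pi\in\mathcal T_0\cup\dots\cup\mathcal T_{j-1}$. Use accuracy $\tau_0$ and failure probability $1/(12q)$. A returned point $a$ has a coordinate $a[\pi]$ for each such $\pi$. Define
$$\pi_0=\emptyset,\qquad\pi_i=\big(\pi_{i-1},\ \mathrm{rd}_i(a[\pi_{i-1}])\big)\quad(1\le i\le j).$$
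Discard $a$ as soon as $\pi_i\notin\mathcal T_i$ for some $i<j$. Otherwise add $\pi_j$ to $\mathcal T_j$.

Each $\mathcal T_j$ has at most $5r/\tau_0$ elements, so the cost is polynomial. The simulation returns the outputs of $\mathcal A$ on the sequences in $\mathcal T_q$.

**Correctness.** Fix $s$. Consider the ideal run in which the $j$-th query $h$ is answered by $\mathrm{rd}_j(\langle\phi_s,h\rangle)$. These answers are valid, so the run has error at most $e_s$ with probability at least $2/3$.

The $j$-th query of the ideal run is independent of $\omega_j$. Hence, except with probability $2q\tau_0/\tau=1/12$, every exact correlation in this run is more than $\tau_0$ from its grid. Except with probability $1/12$, all calls to Lemma 1 succeed.

On these two events, suppose the ideal prefixes of length less than $j$ are present. In round $j$, the point within $\tau_0$ of $a_s$ rounds to the ideal answer at each of them. So the ideal prefix of length $j$ is added. By induction, the ideal output is returned. One simulation therefore succeeds for $s$ with probability at least $1/2$.

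**Selection.** Pool the outputs of $\lceil\log_2(2r/\delta)\rceil$ independent simulations into a set $\mathcal F$. With probability at least $1-\delta/2$, it contains a function of error at most $e_s$ for every $s$.

Apply Lemma 1 to $\mathcal F$ with accuracy $\epsilon/8$, and compute estimates $n_g$ of $\|g\|^2$ within $\epsilon/4$. Allow total failure probability $\delta/2$. For each of the at most $40r/\epsilon$ points $a$, output a minimizer of $n_g-2a[g]$ over $\mathcal F$. For the point close to $a_s$, this score is within $\epsilon/2$ of $\|g-\phi_s\|^2-\|\phi_s\|^2$. Its minimizer has error at most $e_s+\epsilon$. ∎

## Appendix D: Proofs for Section 3.2

**Proof of Theorem 2.** The algorithm of Theorem 1 uses responses and descriptors only through the means in Lemma 2. Those variables have polynomially bounded second moments. Truncating them at a polynomial level turns their means into statistical queries. This proves one direction.

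For the converse, given $\phi\in\mathcal H$, take $r=d_2=1$, $b_1=\alpha_1=1$ and $Y$ uniform on $\{0,1\}$. Let $R\in\{\pm1\}$ have conditional mean $Y\phi(X)$. All assumptions hold with $M=4$. Expanding $\Pr(R=\pm1\mid X,Y)=(1\pm Y\phi(X))/2$ gives
$$\mathbb E\Phi=\mathbb E\big[H_0+H_1\phi(X)+H_2\phi(X')+H_3\phi(X)\phi(X')\big]$$
for known functions $H_i(X,X')\in[-1,1]$. Unlabeled inputs estimate the first term. For the next two, sample one argument and make a correlational query in the other.

The last term is $\langle\phi,u\rangle$, where $u(x)=\langle\phi,H_3(x,\cdot)\rangle$. One query approximates $u(x)$ at any given $x$. Draw $x_1',\dots,x_n'\sim P$, and let $u_c=\frac1n\sum_jc_jH_3(\cdot,x_j')$ for $c\in[-1,1]^n$. The choice $c_j=\phi(x_j')$ has $\mathbb E\|u_c-u\|^2\le1/n$.

The coefficients of the convex quadratic $c\mapsto\|u_c-u\|^2$ can be estimated from fresh inputs and approximate values of $u$. Minimizing the estimate gives an explicit $u_c$ close to $u$. One more query approximates $\langle\phi,u_c\rangle$.

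We can thus simulate the meta-learner to any inverse-polynomial tolerance. Finally, clip the functions in its list to $[-1,1]$, and select the best by estimating $\|g\|^2-2\langle\phi,g\rangle$. ∎

**Lemma 3.** *Given $\psi_1,\dots,\psi_m:\mathcal X\to[-1,1]$ and $\epsilon_0\in(0,1)$, there is a CSQ learner with time and inverse tolerance $\operatorname{poly}(m,M,1/\epsilon_0)$ and the following guarantee. Suppose $\phi=\sigma(\ell)\in[-1,1]$, where $|\ell|\le M$ and $\sigma$ is nondecreasing and 1-Lipschitz. Then, with probability at least $2/3$,*
$$\|\phi-g\|\le\|\ell-\hat\ell\|+\epsilon_0\quad\text{for every }\hat\ell=\textstyle\sum_ic_i\psi_i\text{ with }\|c\|_1\le M.$$

*Proof.* Divide $[-1,1]$ into $n$ equal intervals, and start from $g_0=0$. The tests are the functions $\pm\psi_i$ and $\pm\mathbf 1[g_0\in I]$, for each interval $I$. Estimate every $\langle\phi-g_0,h\rangle$ within $\tau$. If an estimate exceeds $2\tau$, replace $g_0$ by $g_0+\tau h$, clipped to $[-1,1]$.

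Each update lowers $\|\phi-g_0\|^2$ by at least $\tau^2$. So after at most $\tau^{-2}$ updates, all these correlations are at most $3\tau$. Let $g(x)$ be the midpoint of the interval containing $g_0(x)$.

Extend $\sigma$ outside $[-M,M]$ with slope one. Each midpoint then has a preimage in $[-M-2,M+2]$. Fix one for each midpoint, and let $\lambda(x)$ be the preimage of $g(x)$. Monotonicity and the Lipschitz bound give $(\phi-g)^2\le(\phi-g)(\ell-\lambda)$. Since $|g-g_0|\le1/n$,
$$\langle\phi-g,\hat\ell-\lambda\rangle\le\frac{2M+2}{n}+3\tau\big(M+n(M+2)\big)\le\epsilon_0^2$$
for suitable polynomial $n$ and $1/\tau$. Hence $\|\phi-g\|^2\le\|\phi-g\|\,\|\ell-\hat\ell\|+\epsilon_0^2$, which implies the claim. ∎

**Proof of Corollary 1.** (a) Halfspaces on $\{0,1\}^{d_1}$ are learnable from statistical queries in polynomial time under every distribution [31]. For a $\pm1$-valued target, a statistical query is the sum of a label-free expectation and a correlation. Theorem 1 applies.

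(b) Proceed in $L\le r$ stages. At stage $l$, let the $\psi_i$ be the constant $1$, the coordinates of $x$, and all functions returned so far. Apply Theorem 1, with accuracy $\epsilon_0^2$ and failure probability $\delta/L$, to the learner of Lemma 3. Each stage adds at most $40r/\epsilon_0^2$ functions. Evaluating the lists in order and storing their values keeps the total cost polynomial.

For $s$ in layer $l$, form $\hat\ell_s$ by substituting the earlier approximants $g_j$ into $\ell_s$. The new list contains a $g_s$ with $\|\phi_s-g_s\|\le\|\ell_s-\hat\ell_s\|+2\epsilon_0$. Let $E_l^2$ be the sum of the squared errors in layer $l$. Then
$$E_l\le\sum_{i<l}\|W_{li}\|_{\rm op}E_i+2\sqrt r\,\epsilon_0.$$
By induction $E_l\le2\sqrt r\,\epsilon_0\Gamma_l$. Take $\epsilon_0=\epsilon/(2\sqrt r\,\Gamma)$. ∎

**Proof of Corollary 2.** Redefine $\mathcal S$ as the span of the products $S_1\otimes\dots\otimes S_p$ of symmetric matrices. It contains $YY^\top$. Our proofs use (B1) only on $\mathcal S$, and (B2) only through (2).

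The matrix $G_s=b_sb_s^\top$ lies in $\mathcal G$ and satisfies (2) with $\gamma_s=1$. For $S\in\mathcal S$, the top-degree Hermite component of $Y^\top SY$ is $\langle S,\bigotimes_j(Y^{(j)}Y^{(j)\top}-I)\rangle$. Its variance is $2^p\|S\|_F^2$, which gives (B1) on $\mathcal S$. Finally, $\mathbb E\|Y\|^8=(n(n+2)(n+4)(n+6))^p\le d_2^9$, so the moment bound on $Y$ is polynomial in $d_2$. ∎

## Appendix E: Proof of Theorem 3

Pad $\psi$ with zeros so that $m\ge k$. Let $\Sigma=\mathbb E\psi\psi^\top$ and $\lambda=\epsilon^2/\Lambda^2$. From unlabeled inputs, compute $\hat\Sigma$ with $\Sigma+\lambda I\preceq\hat\Sigma\preceq\Sigma+3\lambda I$. Put $\chi=\hat\Sigma^{-1/2}\psi$. Then $\mathbb E\chi\chi^\top\preceq I$ and $\|\chi(x)\|_2^2\le m/\lambda$.

For $f=f_{y,\alpha}$, let $c_f=\mathbb E[f\chi]$. Testing the minimum below at $u=\sum_s(b_s^\top y)\alpha_su_s$ gives
$$\|f\|^2-\|c_f\|^2=\min_u\big\{\|f-u^\top\psi\|^2+u^\top(\hat\Sigma-\Sigma)u\big\}\le4\epsilon^2\|y\|^2\|\alpha\|_1^2.$$
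For any orthogonal projector $\Pi$,
$$\|f-(\Pi c_f)^\top\chi\|^2\le\|f\|^2-\|\Pi c_f\|^2=\|f\|^2-\|c_f\|^2+\|(I-\Pi)c_f\|^2.$$

The matrix $\mathbb E_\alpha[c_fc_f^\top]$ equals $Q(yy^\top)$ for the test functions $\chi$. It has rank at most $k$, because $c_f$ is linear in $\alpha$. By Lemma 2, we can estimate it within $\epsilon^2\|y\|^2/2$ in nuclear norm, simultaneously for all $y$.

Let $\Pi$ project onto the top $k$ eigenvectors of the estimate. Comparing $\Pi$ with a rank-$k$ projector whose range contains that of $Q(yy^\top)$ gives $\operatorname{tr}((I-\Pi)Q(yy^\top))\le\epsilon^2\|y\|^2$. The space $\mathcal V_y=\{u^\top\Pi\chi:u\in\mathbb R^m\}$ has dimension at most $k$. Since $\mathbb E\|\alpha\|_1^2\le r^2$,
$$\mathbb E_\alpha\operatorname{dist}(f_{y,\alpha},\mathcal V_y)^2\le5r^2\epsilon^2\|y\|^2.$$
The squared distance is a positive semidefinite quadratic form in $\alpha$. At $\alpha_0$ it is therefore at most $\rho_0$ times this bound.

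Let $\hat f$ be the least squares fit over $\mathcal V_{Y_0}$, truncated to $[-F,F]$. We use [32, Theorem 11.3]: for any input distribution, noise variance at most $v$, regression function $|f|\le F$ and linear space $\mathcal V$ of dimension at most $k$, this estimator satisfies
$$\mathbb E\|\hat f-f\|^2\le c\max\{v,F^2\}\frac{k\log(eN_2)}{N_2}+8\operatorname{dist}(f,\mathcal V)^2.$$
The theorem follows. ∎

## Appendix F: Proof of Theorem 4

**Termination.** For $G\in\mathcal S$, the inner products of $G$ with the blocks $S^*_{11}(x)$, $S^*_{12}(x)$ and $S^*_{22}(x)$ are $K_G(x,x)$, $\mathbb EK_G(x,X')$ and $\mathbb EK_G(X,X')$. So Lemma 2 and unlabeled inputs implement step 1.

Projection onto $\mathcal K$ does not increase the distance to $S^*(x)$. Hence each update lowers $\mathbb E\|S-S^*\|_F^2$ by at least $\tau^2$. There are at most $4M^4/\tau^2$ updates, and $S(x)$ is evaluated by replaying them. At termination, all tested correlations have absolute value at most $3\tau$.

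**Forecasts.** Let $\epsilon\le1$, $\epsilon_0=(\epsilon/(16M^2))^{4^L}$ and $\zeta=\epsilon_0^2$. If $\bar\phi_s<\zeta$, set $g_s=0$. Then $\|\phi_s-g_s\|\le\epsilon_0$, because $0\le\phi_s\le1$. Otherwise let $\lambda_s=\gamma_sC_{ss}\ge M^{-2}$, and define
$$p_s=\frac{\langle G_s,S_{11}\rangle}{\lambda_s},\qquad g_s=\frac{\langle G_s,S_{12}\rangle}{\lambda_s\bar\phi_s},\qquad n_s=\frac{\langle G_s,S_{22}\rangle}{\lambda_s\bar\phi_s^2}.$$
By (2), the same expressions with $S^*$ equal $\phi_s^2$, $\phi_s$ and $1$. Since $S$ and $G_s$ are positive semidefinite, $g_s^2\le p_sn_s$.

Fix such an $s$ and drop the subscript. Form $\hat\ell$ by substituting the $g_j$ for the $\phi_j$ in $\ell$, and put $e=p-g\hat\ell$. Each $w\in\{1,\,p,\,1-n,\,e,\,e\hat\ell\}$ is a polynomial of degree at most 3 in the entries of $x$ and $S$. Its coefficients have $\ell_1$ norm $\operatorname{poly}(M/\zeta)$. So a choice $\tau=1/\operatorname{poly}(M/\zeta)$ ensures
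$$|\langle w,\phi^2-p\rangle|,\quad|\langle w,\phi-g\rangle|,\quad|\langle w,1-n\rangle|\ \le\ \zeta. \tag{6}$$

**One neuron.** Let $\Delta=\|\ell-\hat\ell\|$. From (6), $\|1-n\|^2\le\zeta$ and $\|p\|^2\le\|p\|+\zeta$, so $\|p\|\le2$. The identity $\phi^2=\phi\ell$ gives
$$e=(p-\phi^2)+\hat\ell(\phi-g)+\phi(\ell-\hat\ell).$$
Taking the inner product with $e$ and using (6) gives $\|e\|^2\le2\zeta+\|e\|\Delta$. Thus $\|e\|\le\Delta+\sqrt{2\zeta}$.

Put $e'=e+p(n-1)$. Then $\mathbb E|e'|\le\Delta+4\sqrt\zeta$, and $g^2\le pn$ becomes $g(g-\hat\ell)\le e'$. So $g$ is within $\sqrt{|e'|}$ of the interval between $0$ and $\hat\ell$. With $D=|\ell-\hat\ell|+\sqrt{|e'|}$, and using $|\ell|\le M$, this gives
$$-D\le\phi-g\le M+D.$$
Expanding $(\phi-g+D)(M+D-\phi+g)\ge0$ yields $(\phi-g)^2\le M(\phi-g)+MD+D^2$. By (6),
$$\|\phi-g\|^2\le M\zeta+M\|D\|+\|D\|^2,\qquad\|D\|\le\Delta+(\Delta+4\sqrt\zeta)^{1/2}. \tag{7}$$

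**Induction on depth.** Define $\epsilon_l=4M\epsilon_{l-1}^{1/4}$. For $l\le L$ we have $\epsilon_l\le16M^2\epsilon_0^{4^{-l}}\le\epsilon\le1$. Hence the sequence increases and $M\epsilon_{l-1}\le1$.

Suppose $\|\phi_j-g_j\|\le\eta:=\epsilon_{l-1}$ in all layers before $l$. In layer $l$ we then have $\Delta\le M\eta$ and $\sqrt\zeta\le\eta$, so $\|D\|\le3\sqrt{M\eta}$. By (7),
$$\|\phi-g\|^2\le13M\sqrt{M\eta}\le\epsilon_l^2.$$
Thus every $g_s$ is within $\epsilon$ of $\phi_s$. It is a linear combination of the outputs with coefficient norm at most $2M^4/\zeta$. Since $1/\zeta=(M/\epsilon)^{O(4^L)}$, the stated bounds follow. ∎

## Appendix G: Proof of Theorem 5

**The family.** Let $x\sim N(0,I_d)$, and let $X$ be $x/d$ with its coordinates clipped to $[-1,1]$. Put $\gamma=2\sqrt d$ and $\omega=2\pi\gamma d$. For an orthonormal basis $a,a_2,\dots,a_d$, define the following features, each clipped to $[-1,1]$:
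$$\phi_\pm=\frac12\Big(a^\top X\pm\frac{\sin(\omega a^\top X)}{\omega}\Big),\qquad\phi_j=\frac{a_j^\top X}{\sqrt2}\quad(2\le j\le d).$$
All activations are nondecreasing and 1-Lipschitz. The vectors $b_\pm=(a,\pm1)/\sqrt2$ and $b_j=(a_j,0)$ form an orthogonal matrix $B$.

**Part (i).** Here $C=I$, and all assumptions hold with $M=\operatorname{poly}(d)$. Apply Corollary 1(b), Theorem 3 and Markov's inequality.

**Part (iii).** Write $Y=(y,\zeta)\in\mathbb R^d\times\mathbb R$. No clipping occurs when $\|x\|\le d$, an event that fails with exponentially small probability. On this event,
$$f_{Y,\mathbf 1}(X)=\frac1{\sqrt2}\Big(y^\top X+\frac{\zeta}{\omega}\sin(2\pi\gamma a^\top x)\Big).$$
Suppose a polynomial-time algorithm achieves the goal using $N$ samples in total. Set $\beta=1/(dN)$. We construct a distinguisher for $\mathrm{CLWE}_{\beta,\gamma}$.

For each task, including the new one, draw $(y,\zeta)\sim N(0,I)$. For each requested sample, take a fresh challenge pair $(x,z)$ and supply $X$ with the response
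$$\frac1{\sqrt2}\Big(y^\top X+\frac\zeta\omega\sin(2\pi z)\Big)+N(0,1).$$
In the planted case, given the CLWE noise $e$, the mean of this response is within $|\zeta||e|$ of $f_{Y,\mathbf 1}(X)$ whenever $\|x\|\le d$. So the simulated and genuine data are within total variation distance $N\beta+o(1)=o(1)$.

Let $\hat f$ be the algorithm's predictor for the new task $(y,\zeta)$. Take one more challenge pair, and accept if
$$\big|\sqrt2\,\omega\hat f(X)-\omega y^\top X-\zeta\sin(2\pi z)\big|\le|\zeta|/100.$$

In the planted case, the left side is at most $\sqrt2\,\omega|\hat f(X)-f_{Y,\mathbf 1}(X)|+2\pi|\zeta||e|$. When the algorithm succeeds, $\omega\|\hat f-f_{Y,\mathbf 1}\|\le4\pi d^{-1/2}$. The left side then tends to zero in probability, while $\zeta$ is a standard Gaussian. So we accept with probability at least $2/3-o(1)$.

In the null case, $z$ is independent of everything else. Acceptance requires $\sin(2\pi z)$ to fall in a given interval of length $1/50$. This has probability at most $\arccos(0.98)/\pi<0.07$. The advantage is constant, contradicting the CLWE assumption.

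**Part (ii).** The coefficient vector $\alpha\circ B^\top Y$ is $N(0,I_r)$ in both (ii) and (iii). So the data in (ii) have the law of the data in (iii) with the descriptors deleted. An algorithm for (ii) would therefore solve (iii). ∎
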